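\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Cp}{\ensuremath{\mathcal{C}+}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\ct}{\mathit{ct}}
\newcommand{\elim}{\mathit{elim}_c}
\newcommand{\fl}{\sigma^{\mathit{fl}}}
\newcommand{\act}{\sigma^{\mathit{act}}}
\newcommand{\true}{\mathbf{t}}
\newcommand{\false}{\mathbf{f}}
\newcommand{\is}{{=}}
\newcommand{\caused}{\mathbf{caused}\ }
\newcommand{\cif}{\ \mathbf{if}\ }
\newcommand{\after}{\ \mathbf{after}\ }
\newcommand{\Lgen}{L_{\mathit{gen}}}
\newcommand{\Ldef}{L_{\mathit{def}}}
\newcommand{\Pre}{\mathit{Precond}^\alpha}
\newcommand{\Upd}{\mathit{Update}^\alpha_c}

\title{\bf Short Proofs of the Embedding and\\ Elimination Theorems for \Cp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
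Giunchiglia, Lee, Lifschitz and Turner showed that the action language \Cp\
can be embedded in causal logic, and that a constant with a finite domain can
be replaced by Boolean constants, both in causal theories and in action
descriptions. Their ``definite'' method of replacement assumes also that the
constant has at least two values and that every head or consequent containing
it is an atom. We give short proofs of these theorems under the original
assumptions. The proofs rest on two elementary lemmas. One concerns sets of
formulas with a unique model. The other presents an action description as a
family of causal theories without time stamps. The same lemmas yield the
results of those authors on the completion of definite causal theories and on
consistent ADL descriptions.
\end{abstract}

\section{Introduction}

This note belongs to the study of formalisms in which whatever is true is
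required to have a cause. \citet{mcc97} built a nonmonotonic logic on this
requirement, and \citet{giu98} turned it into the action
language~$\mathcal C$. Both systems were extended to constants with arbitrary
nonempty domains by \citet{gllt}, whose paper we refer to as GLLT. The
extension of~$\mathcal C$ is called \Cp; for its further development, see
\citep{giu04,lee05}.

The main results of GLLT say that the extended systems are related to each
other, and to their Boolean originals, by simple translations. The
\emph{embedding theorem} identifies the causally explained transitions of any
action description with the causally explained interpretations of a causal
theory. The \emph{elimination theorems} replace a constant~$c$ that has a
finite domain with Boolean constants~$c(v)$, one for each value~$v$. This can
be done by a general method or, under the two further assumptions mentioned in
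the abstract, by a method that preserves definiteness.

The only proofs of these particular statements that we have seen are in the
\LaTeX\ file of GLLT, where they are excluded from the typeset text. There the
embedding is established by three separate arguments: one showing that the
interpretations involved are states, and one for each implication. Definite
elimination from causal theories takes an auxiliary lemma and a different
argument for each implication. The longest proof is that of definite
elimination from \Cp. It embeds the description in causal logic, eliminates
one of the two time-stamped copies of~$c$, splits off the formulas about
time~0, and then matches the remaining laws with those of the Boolean
description.

We shorten this development in three places.
\begin{itemize}
\item The embedding theorem follows from one calculation of a set of models.
\item Definite elimination is proved in both directions at once. Each side of
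the required equivalence forces the atom $c\is v$, for the actual value~$v$,
to be caused. Once it is caused, the definite method has the same effect as
the general one.
\item Elimination of fluents from \Cp, by either method, becomes a corollary
of elimination from causal theories. It needs no time stamps and does not use
the embedding theorem.
\end{itemize}

The two lemmas behind these proofs are familiar in substance.
Lemma~\ref{l:atom} is the reason why the literal completion of \citet{mcc97}
works, and GLLT apply it to~$c$ in one half of their argument for definite
elimination. Our proof becomes symmetric because we apply it to~$c(v)$ as well.
Lemma~\ref{l:step} repackages the semantics of \citet{giu98}. The causal theory
that appears in it is used by \citet{ji26}, under the name ``single-step causal
theory,'' to define transitions in a Boolean fragment of \Cp\ with literals as
heads, and \citet{ser04} describes transitions in a related way. What we add is
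the remark that forming this theory commutes with elimination. Our proof of the
embedding is in the spirit of the splitting of causal theories \citep{erd06},
but needs no splitting theorem. First-order analogs of elimination are studied
by \citet{lif11} for causal logic and by \citet{bar19} for stable models. No
result from any of these papers is assumed below.

Sections~\ref{s:formulas} and~\ref{s:causal} review formulas and causal
theories. Section~\ref{s:cplus} proves the embedding theorem,
Section~\ref{s:adl} deals with ADL, and Section~\ref{s:elim} proves the
elimination theorems. Propositions are numbered as in GLLT. We prove all nine,
although for Propositions~\ref{p:completion}, \ref{p:formulas},
\ref{p:general} and~\ref{p:action} our arguments are essentially the original
ones in lighter notation. A reader interested only in embedding and elimination
can skip Sections~\ref{s:completion} and~\ref{s:adl}.

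\section{Formulas with Multi-Valued Constants}\label{s:formulas}

A \emph{signature} consists of \emph{constants}~$c$, each with a nonempty
\emph{domain} $\Dom(c)$ of values. If $\Dom(c)=\{\false,\true\}$ then $c$ is
\emph{Boolean}. \emph{Formulas} are built from \emph{atoms} $c\is v$, where
$v\in\Dom(c)$, using the propositional connectives, including $\top$
and~$\bot$. An \emph{interpretation}~$I$ chooses a value $I(c)\in\Dom(c)$ for
every constant~$c$. It makes $c\is v$ true when $I(c)=v$, and it evaluates
other formulas by truth tables. We treat $I$ also as the set of atoms that it
makes true. It is a \emph{model} of a set~$X$ of formulas, written
$I\models X$, if it makes all members of~$X$ true. Signatures, domains and sets
of formulas or laws may be infinite unless we say otherwise.

\begin{lemma}\label{l:atom}
Let $I$ be the only model of~$X$, and let $d$ be a constant with at least two
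values. If every member of~$X$ that contains~$d$ is an atom, then the atom
$d\is I(d)$ belongs to~$X$.
\end{lemma}

\begin{proof}
Since $I\models X$, no other atom containing~$d$ belongs to~$X$. If this one is
missing too, then $d$ does not occur in~$X$, and changing the value of~$d$
in~$I$ gives a second model.
\end{proof}

\section{Causal Theories}\label{s:causal}

\subsection{Syntax and Semantics}

A \emph{causal theory}~$T$ is a set of \emph{laws} $G\Rightarrow F$, in which
the \emph{antecedent}~$G$ and the \emph{consequent}~$F$ are formulas. For an
interpretation~$I$, put
\[
T^I=\{F : (G\Rightarrow F)\in T \text{ for some $G$ true in $I$}\}.
\]
If $I$ is the only model of~$T^I$, then $I$ is \emph{causally explained}
by~$T$.

Say that $I$ \emph{respects} $G\Rightarrow F$ if it satisfies the material
conditional $G\supset F$. The condition $I\models T^I$ means precisely that $I$
respects all laws of~$T$. In particular,
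\begin{equation}\label{e:respect}
\text{if $I$ is causally explained by $T$, then $I$ respects all laws of $T$.}
\end{equation}

\subsection{Completion}\label{s:completion}

Call $T$ \emph{definite} if every constant has at least two values, every
consequent is an atom or~$\bot$, and each atom is the consequent of only
finitely many laws. The \emph{completion} of such a theory consists of the
formulas $\neg G$ for its laws $G\Rightarrow\bot$, and the formulas
\[
A\equiv\bigvee_{(G\Rightarrow A)\in T}G
\]
for all atoms~$A$ of the signature.

\begin{prop}\label{p:completion}
An interpretation is causally explained by a definite theory~$T$ iff it is a
model of the completion of~$T$.
\end{prop}

\begin{proof}
The completion is true in~$I$ iff $T^I=I$. If $T^I=I$, then $I$ is the only
model of~$T^I$. Conversely, if $I$ is the only model of~$T^I$, then
$T^I\subseteq I$, and Lemma~\ref{l:atom} gives the opposite inclusion.
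\end{proof}

\section{Action Descriptions in \Cp}\label{s:cplus}

\subsection{Syntax and Semantics}

Let $\sigma$ be the disjoint union of a signature~$\fl$ of \emph{fluent
symbols} and a signature~$\act$ of \emph{action symbols}. An \emph{action
description}~$D$ is a set of \emph{static} and \emph{dynamic} laws, written
respectively as
\[
\caused F\cif G \qquad\text{and}\qquad \caused F\cif G\after H .
\]
Here the \emph{head}~$F$ and the condition~$G$ are formulas of~$\fl$, and $H$
is a formula of~$\sigma$.

The \emph{states} of~$D$ are the interpretations of~$\fl$ in which $G\supset F$
is true for each static law, and the \emph{actions} are the interpretations
of~$\act$. If $s$, $s'$ are states and $a$ is an action, then
$\langle s,a,s'\rangle$ is a \emph{transition}. The formulas \emph{caused} in
it are the heads of the static laws with $s'\models G$, and the heads of the
dynamic laws with $s'\models G$ and $s\cup a\models H$. The transition is
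\emph{causally explained} if, among all interpretations of~$\fl$, only $s'$ is
a model of these formulas.

\subsection{Fixing the Initial State and the Action}

For an interpretation~$s$ of~$\fl$ and an action~$a$, let $D[s,a]$ be the
causal theory of signature~$\fl$ consisting of the laws $G\Rightarrow F$
\begin{itemize}
\item for all static laws of~$D$, and
\item for all dynamic laws of~$D$ such that $s\cup a\models H$.
\end{itemize}
For instance, the inertia laws
\begin{equation}\label{e:inertia}
\caused c\is v\cif c\is v\after c\is v \qquad (v\in\Dom(c))
\end{equation}
leave in $D[s,a]$ the single law $c\is s(c)\Rightarrow c\is s(c)$.

\begin{lemma}\label{l:step}
Let $s$, $s'$ be interpretations of~$\fl$, and let $a$ be an action. The triple
$\langle s,a,s'\rangle$ is a causally explained transition of~$D$ iff $s$ is a
state and $s'$ is causally explained by $D[s,a]$.
\end{lemma}

\begin{proof}
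Each side implies that $s$ and~$s'$ are states; for~$s'$ on the right, this
follows from~(\ref{e:respect}). When they are states, $D[s,a]^{s'}$ is the set
of formulas caused in the transition, so the two sides say the same thing.
\end{proof}

\subsection{The Embedding Theorem}

For $n=0,1$, appending $(n)$ to a signature, formula or interpretation means
that each constant~$c$ in it is renamed to a copy~$c_n$ with the same domain.
The causal theory $\ct(D)$ has the signature $\sigma(0)\cup\fl(1)$ and the laws
\begin{align}
A&\Rightarrow A &&\text{for the atoms $A$ of $\sigma(0)$,}\label{e:ct1}\\
G(0)&\Rightarrow F(0) &&\text{for the static laws of $D$,}\label{e:ct2}\\
G(1)&\Rightarrow F(1) &&\text{for the static laws of $D$,}\label{e:ct3}\\
H(0)\wedge G(1)&\Rightarrow F(1) &&\text{for the dynamic laws of $D$.}
\label{e:ct4}
\end{align}
Each interpretation of this signature has a unique representation
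$s(0)\cup a(0)\cup s'(1)$, where $a$ is an action and $s$, $s'$ are
interpretations of~$\fl$, not necessarily states. Hence the following statement
includes both assertions of Proposition~2 of GLLT.

\begin{prop}\label{p:embedding}
For any action description~$D$, an interpretation $s(0)\cup a(0)\cup s'(1)$ is
causally explained by $\ct(D)$ iff $\langle s,a,s'\rangle$ is a causally
explained transition of~$D$.
\end{prop}

\begin{proof}
Call this interpretation~$I$. Laws~(\ref{e:ct1}) contribute to $\ct(D)^I$ the
atoms of $s(0)\cup a(0)$. Their models are the interpretations
$s(0)\cup a(0)\cup r(1)$, with $r$ arbitrary. Such an interpretation satisfies
the contribution of~(\ref{e:ct2}) iff $s$ is a state, and it satisfies the
contribution of (\ref{e:ct3}) and~(\ref{e:ct4}) iff $r\models D[s,a]^{s'}$. So
$I$ is the only model of $\ct(D)^I$ iff $s$ is a state and $s'$ is the only
model of $D[s,a]^{s'}$. Apply Lemma~\ref{l:step}.
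\end{proof}

\section{ADL as a Fragment of \Cp}\label{s:adl}

In this section the action symbols are Boolean, and the fluent symbols share
one finite domain. In the version of ADL \citep{ped94} considered by GLLT, a
description supplies formulas $\Pre$ and $\Upd(v)$ of~$\fl$ for all action
symbols~$\alpha$, fluent symbols~$c$ and values~$v$. (GLLT obtain them by
grounding formulas with variables, but their origin does not matter here.) The
description is \emph{consistent} if, for all $\alpha$ and~$c$, every model
of~$\Pre$ satisfies $\Upd(v)$ for at most one~$v$. In that case, $s'$ is the
\emph{result} of executing~$\alpha$ in~$s$ if $s\models\Pre$ and each value
$s'(c)$ is the~$v$ with $s\models\Upd(v)$ when there is one, and is $s(c)$
otherwise.

The counterpart~$D$ of the description in \Cp\ consists of the inertia
laws~(\ref{e:inertia}) for all~$c$, and of all laws
\begin{gather*}
\caused\bot\cif\top\after \alpha\is\true\wedge\neg\Pre,\\
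\caused c\is v\cif\top\after \alpha\is\true\wedge\Upd(v).
\end{gather*}
We write $\alpha$ also for the action in which $\alpha$ alone is true.

\begin{prop}\label{p:adl}
For a consistent ADL description, $s'$ is the result of executing~$\alpha$
in~$s$ iff $\langle s,\alpha,s'\rangle$ is a causally explained transition of
its counterpart~$D$.
\end{prop}

\begin{proof}
There are no static laws, so by Lemma~\ref{l:step} the right-hand side means
that $s'$ is causally explained by $D[s,\alpha]$. If $s\not\models\Pre$, this
theory contains $\top\Rightarrow\bot$, and both sides are false. Otherwise it
consists of the laws $c\is s(c)\Rightarrow c\is s(c)$, and of the laws
$\top\Rightarrow c\is v$ with $s\models\Upd(v)$. There is at most one law of
the second kind for each~$c$. If the domain is a singleton, then $\fl$ has just
one interpretation, and both sides are true. If not, the theory is definite.
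The completion formulas for the atoms containing~$c$ amount to $c\is v$ when
$\top\Rightarrow c\is v$ is present, and to $c\is s(c)$ when no such law is.
Apply Proposition~\ref{p:completion}.
\end{proof}

\section{Reduction to Boolean Constants}\label{s:elim}

Throughout this section, $c$ is a constant of~$\sigma$ with a finite domain,
and $v$, $w$ range over that domain.

\subsection{Elimination from Formulas}

Form the signature~$\sigma_c$ by removing~$c$ and adding a new Boolean
constant~$c(v)$ for each~$v$. An interpretation of~$\sigma_c$ is \emph{proper}
if it makes exactly one~$c(v)$ true, that is, if it satisfies the formula
\[
\elim:\qquad \bigvee_v c(v)\is\true\ \wedge\
\bigwedge_{v\ne w}\bigl(c(v)\is\false\vee c(w)\is\false\bigr).
\]
GLLT translate a formula of~$\sigma$ by substituting $c(v)\is\true$ for each
atom $c\is v$. They translate an interpretation~$I$ of~$\sigma$ into the proper
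interpretation that makes $c(I(c))$ true and agrees with~$I$ on the constants
other than~$c$. This is a bijection onto the proper interpretations. The
translation preserves the truth values of atoms, and hence of all formulas.

We can therefore make it a matter of notation: \emph{from now on, $c\is v$
stands for $c(v)\is\true$, and the interpretations of~$\sigma$ are the proper
interpretations of~$\sigma_c$.} Each elimination method of GLLT then consists
in adding something to the given theory. The word ``model'' will refer
to~$\sigma_c$, so that models in the sense of~$\sigma$ are ``proper models.''
The first elimination result is immediate from the definition of~$\elim$.

\begin{prop}\label{p:formulas}
If $\Dom(c)$ is finite, then for any set~$X$ of formulas of~$\sigma$, the
models of $X\cup\{\elim\}$ are the proper models of~$X$.
\end{prop}

\subsection{Elimination from Causal Theories}

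The \emph{general} and \emph{definite eliminations} of~$c$ from a causal
theory~$T$ of signature~$\sigma$ are the theories $T\cup\Lgen$ and
$T\cup\Ldef$ of signature~$\sigma_c$, where
\begin{align*}
\Lgen&=\{\top\Rightarrow\elim\},\\
\Ldef&=\{c(v)\is\true\Rightarrow c(w)\is\false : v\ne w\}\ \cup\
\Bigl\{\bigwedge_v c(v)\is\false\Rightarrow\bot\Bigr\}.
\end{align*}
For either choice of~$L$,
\begin{equation}\label{e:proper}
\text{an interpretation of $\sigma_c$ respects all laws of $L$ iff it is
proper.}
\end{equation}

An elimination is \emph{correct} if $T\cup L$, in the signature~$\sigma_c$, has
the same causally explained interpretations as~$T$ has in the
signature~$\sigma$. By (\ref{e:respect}) and~(\ref{e:proper}), only proper
interpretations can be causally explained by $T\cup L$. So correctness means
that, for every proper~$I$, the following conditions are equivalent:
\begin{itemize}
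\item[(A)] $I$ is the only proper model of~$T^I$;
\item[(B)] $I$ is the only model of $T^I\cup L^I$.
\end{itemize}

\begin{prop}\label{p:general}
If $\Dom(c)$ is finite, then the general elimination of~$c$ from any causal
theory is correct.
\end{prop}

\begin{proof}
Here $L^I=\{\elim\}$, so the models of $T^I\cup L^I$ are the proper models
of~$T^I$.
\end{proof}

\begin{prop}\label{p:definite}
If $\Dom(c)$ is finite and has at least two elements, and every consequent
of~$T$ that contains~$c$ is an atom, then the definite elimination of~$c$
from~$T$ is correct.
\end{prop}

\begin{proof}
Let $I$ be proper, and let $v=I(c)$. Then $L^I=\{c(w)\is\false : w\ne v\}$.

Each of (A) and~(B) implies that the atom $c\is v$ belongs to~$T^I$. For~(A),
apply Lemma~\ref{l:atom} to the constant~$c$ of~$\sigma$. For~(B), apply it to
the constant~$c(v)$ of~$\sigma_c$, which does not occur in~$L^I$.

We may therefore assume that this atom belongs to~$T^I$. Then every model
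of~$T^I$ makes $c(v)$ true, so it is proper iff it satisfies~$L^I$. Thus (A)
and~(B) speak of the same set of models.
\end{proof}

The first step cannot be omitted. Take $\sigma=\{c\}$, $\Dom(c)=\{1,2\}$,
$T=\emptyset$ and $I(c)=1$. The proper interpretation with $c\is2$
satisfies~$T^I$, but it does not satisfy $L^I=\{c(2)\is\false\}$. This example
also shows that the auxiliary lemma in the suppressed proof of GLLT is too
strong as stated: it asserts that, for proper~$I$, the sets $T^I$ and
$T^I\cup L^I$ have the same proper models. Their proposition, as we have just
seen, is true.

\subsection{Elimination from Action Descriptions}

An elimination from an action description is \emph{correct} if it leaves the
set of causally explained transitions unchanged. Under our identification of
interpretations, this is the two-part definition given by GLLT.

\subsubsection*{Fluent Symbols}

Let $c$ be a fluent symbol of~$D$. Reading each law $G\Rightarrow F$ of
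$\Lgen$ or~$\Ldef$ as the static law $\caused F\cif G$, we obtain the
\emph{general elimination} $D\cup\Lgen$ and the \emph{definite elimination}
$D\cup\Ldef$. Their fluent symbols are those of~$\fl_c$.

\begin{prop}\label{p:fluent-general}
If $\Dom(c)$ is finite, then the general elimination of the fluent symbol~$c$
from any action description is correct.
\end{prop}

\begin{prop}\label{p:fluent-definite}
If $\Dom(c)$ is finite and has at least two elements, and every head of~$D$
that contains~$c$ is an atom, then the definite elimination of the fluent
symbol~$c$ from~$D$ is correct.
\end{prop}

\begin{proof}[Proof of Propositions~\ref{p:fluent-general}
and~\ref{p:fluent-definite}]
Let $L$ be $\Lgen$ or~$\Ldef$. By~(\ref{e:proper}), $D\cup L$ has the same
states as~$D$. For any state~$s$ and action~$a$,
\[
(D\cup L)[s,a]=D[s,a]\cup L .
\]
The consequents of $D[s,a]$ are heads of~$D$. So by
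Proposition~\ref{p:general} or~\ref{p:definite}, this theory has the same
causally explained interpretations as $D[s,a]$. Apply Lemma~\ref{l:step}.
\end{proof}

\subsubsection*{Action Symbols}

If $c$ is an action symbol, its \emph{elimination} from~$D$ is the
description~$D'$, with the action symbols~$\act_c$, obtained by adding to~$D$
the law
\[
\caused\bot\cif\top\after\neg\elim .
\]

\begin{prop}\label{p:action}
If $\Dom(c)$ is finite, then the elimination of the action symbol~$c$ from any
action description is correct.
\end{prop}

\begin{proof}
The states are unchanged. If $a$ is proper, then $D'[s,a]=D[s,a]$. If not, then
$D'[s,a]$ contains $\top\Rightarrow\bot$ and causally explains nothing. Apply
Lemma~\ref{l:step}.
\end{proof}

\section{Conclusion}

Two observations account for the embedding and elimination theorems. First,
once the initial state and the action are fixed, an action description is a
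causal theory. The embedding merely records this choice in the constants of
time~0, and elimination of fluents commutes with making it. Second, a constant
that has more than one value and occurs only in atomic formulas of a set can
have its value determined by that set only if the set states the value
outright. This holds for~$c$ and for~$c(v)$ alike, which is why the definite
method is correct in both directions.

\end{document}
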